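\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{paralist}
\usepackage{hyperref}

\newtheorem{observation}{Observation}

\begin{document}

\title{Hedonic Expertise Games without a Common Ranking: Polylogarithmic Bounds for the Approximate Core}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Hedonic Expertise Games without a Common Ranking}
\institute{}
\maketitle

\begin{abstract}
Hedonic expertise games have a nonempty core because all agents rank teams in the same way. We ask how much stability remains when they do not. Let teams have at most $\kappa$ members, and let each agent have her own monotone subadditive utility function. We prove that some Pareto optimal partition admits no deviation in which every member gains more than a factor $O(\log\kappa)$ even after losing any $O(\log^2\kappa)$ of her new teammates. These bounds are independent of the number of agents, and an ordinal version holds for all monotone preferences. The factor cannot be made constant: there are additive games that require $\Omega(\log^{1/8}\kappa)$, even if $\kappa^{1/250}$ teammates are discounted. If no single teammate more than doubles an agent's stand-alone utility, then nobody has to be discounted, and the best worst-case factor lies between $\Omega(\log^{1/8}\kappa)$ and $O(\log^2\kappa)$. Finally, for every sufficiently large fixed $\kappa$, it is $\sf PPAD$-hard to achieve even the factor $\lfloor\kappa^{1/250}\rfloor$.
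\end{abstract}

\section{Introduction}

In a hedonic game \cite{DG}, agents are divided into coalitions, and each agent cares only about who is in her own. Caskurlu, Kizilkaya and Ozen \cite{HEG} used this framework to model teams whose members have complementary skills. In their \emph{hedonic expertise games} (HEGs), a team has at most $\kappa$ members, and it is as good at a skill as its best member. Suppose that a hackathon calls for \texttt{(design, back end, statistics)}, and that Ada and Ben have expertise \texttt{(3, 1, 0)} and \texttt{(0, 2, 3)}. Together they have expertise \texttt{(3, 2, 3)}, and each of them receives the sum, $8$.

Since teammates always receive the same utility, HEGs have the \emph{common ranking property} of Farrell and Scotchmer \cite{FS}. Repeatedly forming the best remaining team therefore gives a core stable partition, that is, one which no group of agents wants to leave. The main result of \cite{HEG} is that a $(1-\frac1e)$-approximate core stable partition can be found in polynomial time.

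Both results need the agents to agree on what a good team is, and they often will not. Ada may have come to learn statistics, while Ben cares mostly about design. Once every agent puts her own weights on the skills, there is no best team to form first, and the core may be empty. Utilities are still monotone and submodular, which are the properties that \cite{HEG} singles out as characteristic of team formation. We study how much stability these properties provide on their own.

Two kinds of slack are involved. A group deviates only if all its members gain more than a factor $K$, and only if no member's gain hinges on $b$ particular teammates. Without the second kind no factor suffices in general, already for three roommates (Example~\ref{ex:roommates}). We show that polylogarithmic values of $K$ and $b$ always suffice, and that a polylogarithmic $K$ is necessary.

The closest work on hedonic games with a size cap concerns friendship graphs. Li, Micha, Nikolov and Shah \cite{Friends} approximate the core of balanced partitions of an undirected, unweighted graph. Levinger et al.\ \cite{Bounded} study bounded coalitions, and show that the core may be empty when edges have weights. Deligkas et al.\ \cite{Balanced} allow more general utilities, but consider envy and fair shares. Factor relaxations of the core in other cardinal hedonic games are compared in \cite{Relax}, and Kawase and Iwasaki \cite{KI} study approximate stability in two-sided markets with submodular utilities. We know of no earlier polylogarithmic guarantee for asymmetric utilities, even nonnegative additive ones.

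Committee selection offers a useful comparison. There, constant-factor approximations of the core exist for all monotone preferences if the budget of a deviating group is scaled down \cite{JMW}. They also exist for submodular utilities if the gain is measured up to one candidate \cite{MSWW}. One might expect a counterpart of the latter result for teams. Our lower bound shows that there is none.

\begin{table}[t]
\centering
\caption{The factor by which deviating agents can gain, in the worst case. In a self-reliant game, no single teammate more than doubles an agent's stand-alone utility. The negative results hold for large $\kappa$, already for additive utilities.}
\label{tab:results}
\begin{tabular}{l|c|c}
Setting & Existence & Computation\\ \hline
HEGs \cite{HEG} & $1$ & $e/(e-1)$ in polynomial time\\ \hline
subadditive, up to & $O(\log\kappa)$ & $\kappa^{\Omega(1)}$ is $\sf PPAD$-hard\\
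$O(\log^2\kappa)$ teammates & $\Omega(\log^{1/8}\kappa)$ & \\ \hline
subadditive and & $O(\log^2\kappa)$ & $\kappa^{\Omega(1)}$ is $\sf PPAD$-hard\\
self-reliant & $\Omega(\log^{1/8}\kappa)$ &
\end{tabular}
\end{table}

\medskip
\noindent\textbf{Contributions and Organization} Section~\ref{sec:model} defines the games and the stability concepts.

In Section~\ref{sec:existence}, we prove the existence guarantee, in an ordinal form that covers all monotone preferences. Like Nguyen and Vohra \cite{NV} and Cs\'aji \cite{Csaji}, we round a fractional stable solution given by Scarf's lemma. Their rounding changes capacities. Ours keeps every agent in exactly one team of size at most $\kappa$, and thins out the coalitions instead.

In Section~\ref{sec:hardness}, we show that approximately stable partitions of additive games can be forced to evaluate logic gates. It follows that, for large fixed $\kappa$, the problem is $\sf PPAD$-hard even when $K$ and $b$ are a small power of $\kappa$.

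In Section~\ref{sec:lower}, we combine these gates with a set cover instance to obtain additive games that require $K=\Omega(\log^{1/8}\kappa)$. The exponents in our upper and lower bounds do not match.

Section~\ref{sec:conclusion} lists open questions, and Table~\ref{tab:results} summarizes the results.

\section{Model and Background}
\label{sec:model}

A \emph{monotone hedonic game} $\mathcal G=(N,u,\kappa)$ has a finite set $N$ of agents and a size cap $\kappa\ge2$. A \emph{coalition} is a nonempty set of at most $\kappa$ agents. Agent $i$ has a utility $u_i(C)\ge0$ for each coalition $C\ni i$, and $u_i(C)\le u_i(D)$ whenever $i\in C\subseteq D$. A \emph{partition} $\pi$ divides $N$ into coalitions, which we call its \emph{teams}. We write $u_i(\pi)$ for the utility of $i$ in her team. A monotone hedonic game is

\medskip
\begin{compactitem}
\item \emph{subadditive} if $u_i(C\cup D)\le u_i(C)+u_i(D)$ whenever $i\in C\cap D$ and $|C\cup D|\le\kappa$;
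\item a \emph{personalized HEG} if $u_i(C)=\sum_{s\in S}w_i(s)\max_{j\in C}e_j(s)$, for a set $S$ of skills, expertise levels $e_j(s)\ge0$ and weights $w_i(s)\ge0$;
\item \emph{additive} if $u_i(C)=\sum_{j\in C}w_{ij}$ with all $w_{ij}\ge0$;
\item \emph{self-reliant} if $u_i(\{i,j\})\le2u_i(\{i\})$ for all $i$ and $j$.
\end{compactitem}
\medskip

HEGs are the personalized HEGs in which every weight is $1$. An additive game is a personalized HEG in which each agent has one private skill. Personalized HEGs are subadditive, as is every game with nonnegative monotone submodular utilities. Hence both our positive and our negative results apply to personalized HEGs.

\subsection{Stability \& Optimality}

Let $\alpha\le1\le K$, and let $b\ge0$ be an integer.

\medskip
\begin{compactitem}
\item As in \cite{HEG}, $\pi$ is \emph{$\alpha$-approximate core stable (CS)} if no coalition $C$ has $\alpha\cdot u_i(C)>u_i(\pi)$ for all $i\in C$.

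\medskip
\item A coalition $C$ \emph{$(K,b)$-blocks} $\pi$ if $u_i(C\setminus B)>K\cdot u_i(\pi)$ for every $i\in C$ and every $B\subseteq C\setminus\{i\}$ with $|B|\le b$. If no coalition does so, $\pi$ is \emph{$(K,b)$-CS}.

\medskip
\item For integer $K$, $\pi$ is \emph{ordinally $(K,b)$-CS} if every coalition $C$ has a member $i$ and subsets $C_1,\dots,C_K$, each containing $i$, such that $u_i(C_t)\le u_i(\pi)$ for all $t$ and $|C\setminus\bigcup_tC_t|\le b$.

\medskip
\item $\pi$ is \emph{Pareto optimal (PO)} if no other partition is better for some agent and worse for none.
\end{compactitem}
\medskip

A partition is $(K,0)$-CS exactly when it is $\frac1K$-approximate CS, and increasing $K$ or $b$ weakens the requirement. The concepts are further related as follows.

\begin{observation}\label{obs:relations}
In a subadditive game, an ordinally $(K,b)$-CS partition is $(K,b)$-CS. If the game is also self-reliant, a $(K,b)$-CS partition is $\frac1{K+2b}$-approximate CS.
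\end{observation}

\begin{proof}
For the first claim, $B=C\setminus\bigcup_tC_t$ satisfies $u_i(C\setminus B)\le\sum_tu_i(C_t)\le Ku_i(\pi)$. For the second, take $i$ and $B$ witnessing that $C$ does not block. Then
$u_i(C)\le u_i(C\setminus B)+\sum_{j\in B}u_i(\{i,j\})\le Ku_i(\pi)+2b\,u_i(\{i\})$, and $u_i(\{i\})\le u_i(\pi)$. \qed
\end{proof}

The roommates cycle of Gale and Shapley \cite{GS} shows why we cannot take $b=0$ in general.

\begin{example}\label{ex:roommates}
Let $N=\mathbb Z_3$ and $\kappa=2$, with $w_{ii}=0$, $w_{i,i-1}=1$ and $w_{i,i+1}=K+1$. Every partition leaves some agent $i$ alone, and then $\{i-1,i\}$ $(K,0)$-blocks it.
\end{example}

\section{Existence Guarantees}
\label{sec:existence}

Throughout this section, $L=\lceil\log_2(2\kappa)\rceil$, $\lambda=30L$, $K=2\lambda$ and $b=10L\lambda$.

\begin{theorem}\label{thm:existence}
Every monotone hedonic game with size cap $\kappa$ has a partition that is PO and ordinally $(60L,300L^2)$-CS.
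\end{theorem}

We use four known results. In the first two, $\mathcal C$ is the family of all coalitions.

\medskip
\begin{compactitem}
\item \textbf{Scarf's lemma} \cite{Scarf}, in the form of Aharoni and Fleiner \cite{AF}. Let each agent linearly order the coalitions containing her. There is $x:\mathcal C\to\mathbb R_{\ge0}$ with $\sum_{C\ni i}x_C\le1$ for all $i$, such that every $C\in\mathcal C$ has a member for whom the coalitions she ranks at least as high as $C$ have total weight $1$.

\medskip
\item \textbf{The Beck--Fiala theorem} \cite{BF}. Any real weights on $\mathcal C$ can each be rounded up or down to an integer so that, for every agent, the total weight of the coalitions containing her changes by at most $\kappa$.

\medskip
\item \textbf{The local lemma} \cite{AS}. Consider finitely many events determined by independent random variables. Suppose that each has probability at most $p$ and shares variables with at most $d$ events, itself included. If $epd\le1$, then some outcome avoids all of them.

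\medskip
\item \textbf{Talagrand's inequality} \cite[Theorem 3.1.1]{Tal}. Let $R$ be a random subset of a finite set, with elements included independently and with equal probability. Let $\mathcal D$ be a family with $\Pr[R\in\mathcal D]>0$. Let $f(R)$ be the minimum, over $D_1,D_2\in\mathcal D$, of the number of elements on which $R$ differs from both $D_1$ and $D_2$. Then $\mathbb E\,2^{f(R)}\le\Pr[R\in\mathcal D]^{-2}$.
\end{compactitem}
\medskip

We apply Scarf's lemma to modified preferences, chosen so that they survive random thinning. For $i\in C$, define the \emph{robust utility}
\[
\hat u_i(C)=\min\Big\{\max_{t\le K}u_i(C_t)\;:\;i\in C_t\subseteq C\text{ for all }t\le K,\ \ \Big|C\setminus\bigcup_{t}C_t\Big|\le b\Big\}.
\]
Thus $\pi$ is ordinally $(K,b)$-CS exactly when every coalition $C$ has a member $i$ with $\hat u_i(C)\le u_i(\pi)$.

\begin{lemma}\label{lem:thin}
Let $i\in C$, and let $R$ contain each agent of $C\setminus\{i\}$ independently with probability at least $1/\lambda$. Then $\Pr[u_i(R\cup\{i\})<\hat u_i(C)]<2^{-5L}$.
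\end{lemma}

\begin{proof}
Let $\mathcal D$ consist of the sets $D\subseteq C\setminus\{i\}$ with $u_i(D\cup\{i\})<\hat u_i(C)$. By monotonicity, $\mathcal D$ is closed under subsets, so we may assume that all inclusion probabilities equal $1/\lambda$. Suppose that $\Pr[R\in\mathcal D]\ge2^{-5L}$. The inequalities of Talagrand and Jensen give $\mathbb E f(R)\le10L$. By the definition of $f$, two members of $\mathcal D$ cover all but at most $f(R)$ agents of $R$.

Split $C\setminus\{i\}$ uniformly at random into $R_1,\dots,R_\lambda$. Each part is distributed as $R$, so some split has $\sum_tf(R_t)\le10L\lambda=b$. Hence $2\lambda=K$ members of $\mathcal D$ cover all but at most $b$ agents of $C\setminus\{i\}$. Adding $i$ to each of them contradicts the minimality of $\hat u_i(C)$. \qed
\end{proof}

\begin{lemma}\label{lem:cover}
Let $x:\mathcal C\to\mathbb R_{\ge0}$ satisfy $\sum_{C\ni i}x_C=1$ for all $i$. There is a family $\mathcal F$ of coalitions of positive weight such that every agent belongs to at least one and at most $\lambda$ of them.
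\end{lemma}

\begin{proof}
Round $2\kappa x$ by the Beck--Fiala theorem. This gives a multiset of coalitions of positive weight that covers each agent between $\kappa$ and $3\kappa$ times. If $\kappa\le10L$, we are done.

Otherwise, keep each element of the multiset independently with probability $3L/\kappa$. The number of kept elements containing a given agent is binomial, with mean between $3L$ and $9L$. It is zero with probability at most $e^{-3L}$, and it exceeds $30L$ with probability at most $(9e/30)^{30L}\le e^{-3L}$. So each agent's bad event has probability at most $2(2\kappa)^{-4}$, and it shares variables with at most $3\kappa^2$ bad events. Since $6e\kappa^2\le(2\kappa)^4$, the local lemma applies. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:existence}]
Let each agent $i$ order her coalitions by $\hat u_i$, breaking ties arbitrarily, and take $x$ from Scarf's lemma. Its condition for the singletons gives $\sum_{C\ni i}x_C=1$ for all $i$. Its condition for an arbitrary coalition $C$ gives a member $i$ of $C$ such that
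\begin{equation}\label{eq:scarf}
\hat u_i(D)\ge\hat u_i(C)\qquad\text{for every }D\ni i\text{ with }x_D>0.
\end{equation}

Take $\mathcal F$ from Lemma~\ref{lem:cover}. Each agent independently picks a uniformly random member of $\mathcal F$ that contains her. Let $T_D\subseteq D$ be the set of agents who pick $D$. The nonempty sets $T_D$ form a partition $\pi$.

For $i\in D\in\mathcal F$, consider the event $u_i(T_D\cup\{i\})<\hat u_i(D)$. By Lemma~\ref{lem:thin}, its probability is below $(2\kappa)^{-5}$. It depends only on the picks of the agents in $D$, so it shares variables with at most $\kappa^2\lambda$ such events. As $L\le\kappa$, we have $e\kappa^2\lambda\le82\kappa^3\le(2\kappa)^5$. The local lemma gives an outcome in which none of these events occurs.

Given a coalition $C$, let $i$ be as in \eqref{eq:scarf}, and let $D$ be her pick. Then $u_i(\pi)\ge\hat u_i(D)\ge\hat u_i(C)$. So $\pi$ is ordinally $(K,b)$-CS. Pareto improvements preserve this property, and finitely many of them lead to a PO partition. \qed
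\end{proof}

Observation~\ref{obs:relations} now gives the cardinal guarantees.

\begin{corollary}\label{cor:existence}
Every subadditive game, and in particular every personalized HEG, has a PO partition that is $(O(\log\kappa),O(\log^2\kappa))$-CS. If the game is also self-reliant, this partition is $\Omega(1/\log^2\kappa)$-approximate CS.
\end{corollary}

\section{Intractability of Computing Approximately Stable Partitions}
\label{sec:hardness}

In a self-reliant subadditive game, every partition is $\frac1{2\kappa}$-approximate CS. We show that efficient algorithms are unlikely to improve on this by more than a power, despite Corollary~\ref{cor:existence}.

\begin{theorem}\label{thm:ppad}
Fix a sufficiently large $\kappa$, and let $K=b=\lfloor\kappa^{1/250}\rfloor$. Finding a $(K,b)$-CS partition of a given additive self-reliant game with size cap $\kappa$ is $\sf PPAD$-hard. Hence so is finding a $\frac1K$-approximate CS partition.
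\end{theorem}

We reduce from $\sf PURE$-$\sf CIRCUIT$ \cite{Pure}. A \emph{circuit} has nodes that take values in $\{0,1,\bot\}$, where $0$ and $1$ are called \emph{pure}. It may have cycles. Its gates impose the following constraints.

\medskip
\begin{compactitem}
\item A $\sf NOR$ gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A $\sf PURIFY$ gate has one input and two outputs. At least one output is pure. If the input is pure, both outputs equal it.
\end{compactitem}
\medskip

Given a circuit in which each node is the output of exactly one gate, finding values that satisfy all gates is $\sf PPAD$-complete \cite[Theorem 2.1]{Pure}. We also use $\sf NOT$, which is $\sf NOR$ with a single input.

\paragraph{Conventions.} The gadgets below are used again in Section~\ref{sec:lower}, so we allow any $K\ge1$ and $b\ge0$ that are at most $\kappa^{1/250}$. We say \emph{stable} for $(K,b)$-CS and \emph{blocks} for $(K,b)$-blocks. Choose powers of two $k$, $M$ and $q$ with
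\[
100K\le k<200K,\qquad 4M\le\kappa<8M,\qquad q^{20}\le M<(2q)^{20}.
\]
Then $k\ge128$, and since $\kappa$ is large, $k$ and $b$ are at most $q^{1/10}$.

The utility of an agent in a team $T$ will be $1/k$ plus a sum of \emph{terms} of the form $c\,|T\cap R|$. We always have $c\le1/k$, and the sets $R$ in the terms of one agent are disjoint and do not contain her. All our games are therefore additive and self-reliant.

\paragraph{Anchors.} A partition is free to use agents as mere company for others. Our first gadget limits this. To \emph{anchor} a set $V$, let $g=\lceil\sqrt{|V|}\,\rceil$, and split $V$ into at most $g$ cells of size at most $g$. For each cell $\gamma$, add a set $Z_\gamma$ of $(g+1)\kappa$ new agents, called \emph{hosts}, with the single term $|T\cap\gamma|/k$. Each agent of $\gamma$ receives the \emph{anchor term} $|T\cap Z_\gamma|/\kappa$.

An agent of $V$ is \emph{loose} in a partition if her terms other than the anchor term sum to less than $2/k$. A loose agent has utility at most $2$.

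\begin{lemma}\label{lem:anchor}
In a stable partition, every team contains fewer than $q^{1/5}\sqrt{|V|}$ loose agents of an anchored set $V$.
\end{lemma}

\begin{proof}
Suppose that $b+k$ agents of a cell $\gamma$ have utility below $4/k$. At most $g\kappa$ hosts share a team with an agent of $\gamma$, so some $M$ hosts in $Z_\gamma$ have utility $1/k$. These agents block together. Indeed, after any $b$ deletions a host still gets at least $1>K/k$, and an agent of $\gamma$ gets at least $(M-b)/\kappa>1/16>4K/k$.

So at most $(b+k)g$ agents of $V$ have utility below $4/k$. Every other loose agent has more than $\kappa/k$ hosts of her cell in her team. In a given team this happens for at most $k$ cells. The total is at most $(b+2k)g\le6q^{1/10}\sqrt{|V|}$, and $6<q^{1/10}$. \qed
\end{proof}

\paragraph{Inverters.} Some agents will have a \emph{main term} $k^3|T\cap W|/\kappa$, for some set $W$. Such an agent is \emph{busy} if this term is at least $1/k$, that is, if $|T\cap W|\ge\kappa/k^4$. Otherwise she is \emph{idle}. We write $z(X)$ for the number of idle agents in $X$.

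An \emph{inverter} has an input set $P$ divided into \emph{rows}, and an output set $X$, disjoint from $P$, divided into \emph{columns}. It has parameters $s$, $a$ and $\omega\in\{1,k\}$, and its \emph{scale} is $\sigma=s|X|/a$. It adds the following agents and terms.

\medskip
\begin{compactitem}
\item For each column $j$ and row $\rho$, there is a set $W_{j,\rho}$ of $8k^2M|\rho|/s$ \emph{carriers} with the term $k|T\cap\rho|/s$. The set $W_j=\bigcup_\rho W_{j,\rho}$ is anchored. The agents of column $j$ get the main term $k^3|T\cap W_j|/\kappa$.

\medskip
\item For each $i\in P$, there is an anchored set $V_i$ of $v=M/s$ \emph{escorts} with the term $k|T\cap X|/a$. Agent $i$ gets the \emph{escort term} $\omega|T\cap V_i|/v$.
\end{compactitem}
\medskip

So output agents want carriers, carriers want input agents, input agents want escorts, and escorts want output agents. The sets $W_j$ are pairwise disjoint, also across inverters. Consequently,
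\begin{equation}\label{eq:columns}
\text{every team has busy agents from at most }k^4\text{ columns.}
\end{equation}
All our inverters will meet three conditions.

\medskip
\begin{compactenum}[({I}1)]
\item The numbers $s$ and $a$ are powers of two with $q\le s\le M/q$ and $q\le a\le M$. We have $|X|\ge q^5M$ and $|P|\le2q^{15}s$. There are at most $2\sigma/s$ rows, and the size of each is a positive multiple of $s$.

\item Each agent of $P$ has a main term, and otherwise only escort terms. The set $P$ is the input of one or two inverters, and is disjoint from the inputs of all others. One of them, of smallest scale, has $\omega=k$, and the second, if present, has $\omega=1$. The terms of an agent of $X$ other than her main term never sum to more than $8k+1$.

\item In a stable partition, at most $q$ teams contain $s/k^2$ or more busy agents from a single row of $P$.
\end{compactenum}

\begin{lemma}\label{lem:inverter}
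In a stable partition, every inverter satisfies the following.
\begin{compactenum}[(i)]
\item If $z(P)\le s|X|/(32k^2M)$, then $z(X)\ge|X|/2$.
\item If $z(P)\ge16k^4\sigma$, then every column has fewer than $a$ idle agents.
\end{compactenum}
\end{lemma}

\begin{proof}
$(i)$ We have $|W_j|=8k^2M|P|/s\le q^{16}M$. By Lemma~\ref{lem:anchor}, a team has fewer than $q^9\sqrt M\le M/q<\kappa/k^4$ loose agents of $W_j$. A team with a busy agent of $X$ therefore contains a carrier who is not loose, and hence at least $2s/k^2$ agents of some row. Either $s/k^2$ of these are busy, or $s/k^2$ of them are idle. By (I3), the number of such teams is at most $q+k^2z(P)/s\le|X|/(16M)$. They contain at most $|X|/2$ agents in total.

\medskip
$(ii)$ We first show that few input agents can be satisfied by their escorts. Call a team \emph{rich} if it has at least $2a/k^2$ agents of $X$. Escorts outside rich teams are loose. There are at most $k^2|X|/(2a)$ rich teams, and they contain at most $4k^2M|X|/a$ agents. Call $i\in P$ \emph{spoiled} if at least $v/k^2$ agents of $V_i$ are in rich teams. At most $4k^4M|X|/(av)=4k^4\sigma$ agents are spoiled.

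An unspoiled agent has fewer than $v/k^2$ of her escorts in her team. If the team is rich, this holds by definition. Otherwise it follows from Lemma~\ref{lem:anchor}, since $v\ge q$ gives $q^{1/5}\sqrt v\le v/k^2$. Her escort term is thus below $\omega/k^2$.

From the idle agents of $P$, discard the spoiled ones. If $\omega=1$, discard also those spoiled for the other inverter with input $P$, whose scale is at most $\sigma$. At least $8k^4\sigma$ agents remain. By (I1), some row $\rho$ contains a set $I$ of $s$ of them. Each agent of $I$ has utility at most $4\omega/k$. To see this, note that her constant, her main term and her escort term for this inverter are each at most $1/k$. Her other escort term, if any, is at most $1$ when $\omega=k$, and at most $1/k$ when $\omega=1$.

Now suppose that column $j$ has $a$ idle agents. The carriers of $W_{j,\rho}$ who are not loose lie in at most $k^2|\rho|/(2s)$ teams, so they make up at most half of $W_{j,\rho}$. Let $C$ consist of the $a$ idle agents, $M$ loose carriers of $W_{j,\rho}$, the set $I$, and all escorts of agents in $I$ who are outside rich teams. Then $|C|\le a+M+s+M\le\kappa$, and each agent of $I$ has at least $3v/4$ of her escorts in $C$. Since $b\le q/4$, the utilities compare as follows.
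\begin{center}
\begin{tabular}{l|c|c}
 & in the partition & in $C$, after any $b$ deletions\\ \hline
agents of column $j$ & $\le9k$ & $\ge k^3/16$\\
carriers and escorts & $\le2$ & $\ge k/2$\\
agents of $I$ & $\le4\omega/k$ & $\ge\omega/2$
\end{tabular}
\end{center}
Every ratio is at least $k/8>K$. So $C$ blocks, a contradiction. \qed
\end{proof}

\paragraph{Signals.} A \emph{signal} is a set of $y=q^{13}M$ agents, arranged in $q^{13}$ rows and $q^3$ columns, with $M/q^3$ agents in each intersection. Every signal is the output of exactly one inverter, and this inverter has $a=M$. The \emph{value} of a signal $X$ is $1$ if $z(X)\ge y/2$, is $0$ if $z(X)\le q^3M$, and is $\bot$ otherwise. For an inverter whose output is a signal, Lemma~\ref{lem:inverter} reads
\begin{equation}\label{eq:threshold}
z(P)\le\frac{\sigma}{32k^2}\ \Rightarrow\ \text{value }1,\qquad\quad z(P)\ge16k^4\sigma\ \Rightarrow\ \text{value }0.
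\end{equation}
By \eqref{eq:columns}, a team has at most $k^4M/q^3$ busy agents from one row of a signal. Hence (I3) holds whenever the input consists of signals and $s\ge M/q^2$.

\begin{lemma}\label{lem:circuit}
Take a circuit in which each node is the output of at most one gate, and represent each node by a signal. The gates can be implemented with linearly many inverters and auxiliary signals, so that in every stable partition the values of the signals satisfy all gates.
\end{lemma}

If a node is not the output of a gate, the inverter that produces its signal must be supplied by the surrounding game.

\begin{proof}
We use inverters from one or two signals to a signal, with $s=M/q^2$ or $s=M/q$. Their scales are $\sigma_1=y/q^2$ and $\sigma_2=y/q$, and they satisfy (I1). Since $q\ge k^{10}$,
\[
2q^3M\le\frac{\sigma_1}{32k^2},\qquad 16k^4\sigma_1\le\frac{\sigma_2}{32k^2},\qquad 16k^4\sigma_2\le\frac y2.
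\]
By \eqref{eq:threshold} and the two outer inequalities, either kind of inverter computes $\sf NOT$ of one signal, and $\sf NOR$ of two signals when $P$ is their union. For $\sf PURIFY$, attach one inverter of each kind to the same signal. By the middle inequality, at least one of their outputs is pure, whatever $z(P)$ is. Negating both outputs completes the gate.

Finally, let each gate read private copies of its inputs, produced by binary trees of double negations. This ensures (I2). A copy of a pure value equals that value, so the constraints of the original gates hold. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ppad}]
Apply Lemma~\ref{lem:circuit} to an instance of $\sf PURE$-$\sf CIRCUIT$. The size of each signal and inverter depends only on $\kappa$, so the game is built in polynomial time. Partitions of both kinds in the theorem exist by Corollary~\ref{cor:existence}. Given either kind, we obtain a solution of the instance by counting idle agents. \qed
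\end{proof}

\section{Limits of Approximating Core Stable Partitions}
\label{sec:lower}

We now show that the factor in Corollary~\ref{cor:existence} must grow as a power of $\log\kappa$.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that, for every sufficiently large $\kappa$, some additive self-reliant game with size cap $\kappa$ has no $(K,b)$-CS partition for $K=c\log^{1/8}\kappa$ and $b=\lfloor\kappa^{1/250}\rfloor$. In particular, it has no $\frac1K$-approximate CS partition.
\end{theorem}

A circuit alone cannot give this, since every instance of $\sf PURE$-$\sf CIRCUIT$ has a solution. We add a set cover instance. The elements are groups of agents, and each set has helpers who can make its groups busy. Helpers can be gathered only in a team that contains a sizeable part of their set. Thus few sets can be in use at once, although a fractional solution could use all of them a little. A circuit watches the groups. If most groups are served, it switches off a set that is in use. If not, it leaves on a set whose groups and helpers can block.

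We keep the conventions of Section~\ref{sec:hardness}, and put
\[
\mu=2^{12}k^8,\qquad p=k^{-13},\qquad\Lambda=\mu/p,\qquad J=4^{\mu+1}.
\]
Since $k<200K$ and $\log q=\Theta(\log\kappa)$, a small enough $c$ ensures $16^\mu\le q$. Then
\begin{equation}\label{eq:sizes}
1/p\le\Lambda\le(\log_2q)^3\qquad\text{and}\qquad J\le4\sqrt q.
\end{equation}
The set cover instance comes from the next lemma, which is proved in the appendix.

\begin{lemma}\label{lem:sets}
For large $q$, there are sets $E_1,\dots,E_q\subseteq[q]$ with these properties.
\begin{compactenum}[(a)]
\item Any two of them share at most $2p^2q$ elements.
\item If $U\subseteq[q]$ and $|U|>q/2$, then more than $q/2$ indices $r$ have $|E_r\cap U|\ge pq/4$.
\item If $U\subseteq[q]$ and $|U|\le q/2$, then some set $h(U)$ of at most $\Lambda J$ indices meets every index set $A$ with $|A|\le\Lambda$ and $U\cup\bigcup_{r\in A}E_r=[q]$.
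\end{compactenum}
\end{lemma}

For $|U|>q/2$, we set $h(U)=\emptyset$. The game has the following parts.

\medskip
\begin{compactitem}
\item[--] \emph{Groups.} Let $\sigma_0=128k^2M/(pq)$. For each $x\in[q]$ there is a group $G_x$ of $16k^4\sigma_0=2^{11}k^6M/(pq)$ agents. We write $Y_r=\bigcup_{x\in E_r}G_x$.

\medskip
\item[--] \emph{Helpers.} For each $r\in[q]$ there is an anchored set $H_r$ of $q^5M$ helpers with the term $k|T\cap Y_r|/M$. The agents of $G_x$ have the main term $k^3|T\cap W|/\kappa$, where $W$ is the union of the sets $H_r$ with $x\in E_r$.

\medskip
\item[--] \emph{Detectors.} For each $x$ there is an inverter with input $G_x$, taken as a single row, whose output is a signal $F_x$. It has $s=\sigma_0/q^{13}$ and $a=M$, so its scale is $\sigma_0$.

\medskip
\item[--] \emph{Switches.} For each $r$ there is an inverter whose input is a signal $D_r$ and whose output is $H_r$, divided into $q^6$ columns of size $M/q$. It has $s=M/q$ and $a=M/q^8$, so its scale is $y/q$.

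\medskip
\item[--] \emph{The circuit.} A circuit with inputs $F_1,\dots,F_q$ and outputs $D_1,\dots,D_q$, described next, is implemented by Lemma~\ref{lem:circuit}.
\end{compactitem}
\medskip

We identify signals with their values. The circuit copes with $\bot$ by evaluating many purified copies of its input and combining the answers, a device taken from \cite{Pure}. Each $F_x$ feeds a binary tree of $\sf PURIFY$ gates with $(2\Lambda+1)q$ leaves. At most one leaf of the tree is $\bot$, and all leaves equal $F_x$ if $F_x$ is pure. The $t$-th leaves of the $q$ trees form \emph{sample} $t$. A sample is \emph{clean} if it contains no $\bot$, so all but at most $q$ samples are clean.

A clean sample $t$ encodes the set $U_t$ of those $x$ whose leaf is $0$. Each sample feeds a Boolean circuit of $\sf NOT$ and $\sf NOR$ gates that computes the indicator vector of $h(U_t)$ whenever the sample is clean. Its $r$-th output is the sample's \emph{vote} on $r$. The signal $D_r$ is the $\sf OR$, over all sets of $2q$ samples, of the $\sf AND$ of their votes on $r$. Here $\sf OR$ and $\sf AND$ are built from $\sf NOT$ and $\sf NOR$ by De Morgan's laws, so one input $1$ determines an $\sf OR$, and one input $0$ determines an $\sf AND$. Therefore,
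\begin{equation}\label{eq:votes}
\begin{aligned}
D_r&=1&&\text{if at least $2q$ votes on $r$ equal $1$,}\\
D_r&=0&&\text{if fewer than $2q$ votes on $r$ differ from $0$.}
\end{aligned}
\end{equation}

Detectors and switches satisfy (I1) and (I2). Switches satisfy (I3) because their inputs are signals. We verify (I3) for detectors after the next lemma, which does not rely on it.

Suppose that the game has a stable partition, and fix one. Applied to a switch, Lemma~\ref{lem:inverter} gives
\begin{equation}\label{eq:switch}
D_r=0\ \Rightarrow\ z(H_r)\ge q^5M/2,\qquad\quad D_r=1\ \Rightarrow\ z(H_r)\le M/q^2,
\end{equation}
since $q^3M\le q^4M/(32k^2)$ and $y/2\ge16k^4y/q$. Call a team $T$ \emph{thick for $r$} if $|T\cap Y_r|\ge M/k^2$. An idle agent of $H_r$ whose team is not thick for $r$ is loose.

\begin{lemma}\label{lem:thick}
There are at most $\Lambda$ pairs $(T,r)$ such that team $T$ is thick for $r$. The team of every busy agent of $G_x$ is thick for some $r$ with $x\in E_r$ and $D_r\ne1$.
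\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sets}(a), two of the sets $Y_r$ share at most $2^{12}k^6pM\le M/(16k^4)$ agents. If a team is thick for each of $t\le16k^2$ indices, then by inclusion and exclusion its number of group agents is at least
\[
\frac{tM}{k^2}-\frac{t^2}{2}\cdot\frac{M}{16k^4}\ \ge\ \frac{tM}{2k^2}.
\]
For $t=16k^2$ this exceeds $\kappa$. So every team is thick for fewer than $16k^2$ indices, and the bound applies to all of them together. There are $2^{11}k^6M/p$ group agents, and hence at most $2^{12}k^8/p=\Lambda$ pairs.

Now let $T$ be a team that is thick for no $r$ with $x\in E_r$ and $D_r\ne1$. We count its agents from the sets $H_r$ with $x\in E_r$. By \eqref{eq:columns}, at most $k^4M/q$ of them are busy. Each such $H_r$ contributes at most $M/q^2$ idle agents. If $D_r=1$, this is \eqref{eq:switch}. Otherwise these agents are loose, and Lemma~\ref{lem:anchor} bounds their number by $q^3\sqrt M\le M/q^2$. The total is at most $(k^4+1)M/q<\kappa/k^4$. So all agents of $G_x$ in $T$ are idle. \qed
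\end{proof}

In particular, at most $\Lambda\le q$ teams contain a busy group agent, so detectors satisfy (I3). By \eqref{eq:threshold},
\begin{equation}\label{eq:detector}
z(G_x)\le\frac{4M}{pq}\ \Rightarrow\ F_x=1,\qquad\quad z(G_x)=|G_x|\ \Rightarrow\ F_x=0.
\end{equation}

\begin{proof}[of Theorem~\ref{thm:lower}]
Consider the stable partition fixed above, and let $U=\{x:F_x\ne1\}$. Every clean sample $t$ has $U_t\subseteq U$. We reach a contradiction in each of two cases.

\paragraph{Case 1: $|U|\le q/2$.} Let $A$ be the set of indices $r$ such that $D_r\ne1$ and some team is thick for $r$. By Lemma~\ref{lem:thick}, $|A|\le\Lambda$, and if $x\notin\bigcup_{r\in A}E_r$, then all agents of $G_x$ are idle. For such $x$ we have $F_x=0$ by \eqref{eq:detector}, so $x\in U_t$ for every clean $t$. By Lemma~\ref{lem:sets}(c), $h(U_t)$ meets $A$ for every clean $t$. There are at least $2\Lambda q$ clean samples, so some $r\in A$ receives at least $2q$ votes equal to $1$. Then $D_r=1$ by \eqref{eq:votes}, contrary to the definition of $A$.

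\paragraph{Case 2: $|U|>q/2$.} Each clean sample votes $1$ on at most $\Lambda J$ indices. So at most $(2\Lambda+1)\Lambda J$ indices receive a $1$ from $q$ or more clean samples. By \eqref{eq:sizes}, this is less than $q/2$. Every other index $r$ has fewer than $2q$ votes different from $0$, and hence $D_r=0$. By Lemma~\ref{lem:sets}(b), some $r$ has both $D_r=0$ and $|E_r\cap U|\ge pq/4$.

By \eqref{eq:detector}, each $G_x$ with $x\in U$ has more than $4M/(pq)$ idle agents. Thus $Y_r$ contains $M$ idle agents, and each of them has utility at most $2k$. By \eqref{eq:switch}, $H_r$ has at least $q^5M/2$ idle agents. At most $\Lambda\kappa$ of them are in teams that are thick for $r$, so $H_r$ contains $M$ loose agents, and each of them has utility at most $2$.

Let these $2M$ agents form a coalition. After any $b$ deletions, each group agent gets at least $k^3/16>2kK$, and each helper gets at least $k/2>2K$. The coalition blocks, contrary to stability. \qed
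\end{proof}

\section{Concluding Remarks and Future Directions}
\label{sec:conclusion}

With a common ranking, teams can always be made exactly core stable, and in HEGs a constant-factor approximation is easy to compute. With personal subadditive utilities, the best factor that can always be guaranteed is $(\log\kappa)^{\Theta(1)}$, provided that $O(\log^2\kappa)$ teammates are discounted or the agents are self-reliant. Computing a partition with even a small polynomial factor is $\sf PPAD$-hard.

Several questions remain. The first is the exponent of the logarithm, which we have placed between $1/8$ and $1$, or between $1/8$ and $2$ for self-reliant games with $b=0$. The second is whether a polylogarithmic $K$ can be achieved with constant $b$ in all subadditive games. Third, the existence theorem of \cite{HEG} also provides Nash stability, and we do not know whether an approximate form of it can be added to Theorem~\ref{thm:existence}. Finally, our negative results use many skills and many distinct weight vectors. Personalized HEGs with few of either may well admit efficient algorithms.

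\section*{Appendix}

\subsection*{Missing Proof of Lemma~\ref{lem:sets}}

\begin{proof}
Put each $x\in[q]$ into each $E_r$ independently with probability $p$. Using \eqref{eq:sizes}, we show that each property fails with probability $o(1)$ as $q$ grows.

\paragraph{Property (a):} The size of an intersection is binomial with mean $p^2q$. By the Chernoff bound, some intersection is too large with probability at most $q^2e^{-p^2q/3}=o(1)$.

\paragraph{Property (b):} Fix $U$ with $|U|>q/2$. The events $|E_r\cap U|<pq/4$ are independent, and each has probability at most $e^{-pq/16}$. A union bound over $U$ and over the set of failing indices bounds the failure probability by $4^qe^{-pq^2/32}=o(1)$.

\paragraph{Property (c):} Say that an index set $A$ \emph{covers} $x$ if $x\in\bigcup_{r\in A}E_r$. Fix $J$ pairwise disjoint index sets, each of size at most $\Lambda$. Since $1-p\ge4^{-p}$, a given $x$ is covered by all of them with probability at most
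\[
\big(1-(1-p)^\Lambda\big)^J\le\exp(-4^{-\mu}J)=e^{-4}.
\]
These events are independent for different $x$. So at least $q/2$ elements are covered by all $J$ sets with probability at most $2^qe^{-2q}\le e^{-q}$. There are at most $(q+1)^{\Lambda J}=e^{o(q)}$ choices of the index sets. Hence, with probability $1-o(1)$, no choice has $q/2$ commonly covered elements.

Assume this, and let $|U|\le q/2$. Among the index sets of size at most $\Lambda$ that cover every element outside $U$, take a maximal pairwise disjoint family. It has fewer than $J$ members. Let $h(U)$ be their union. All the index sets in question are nonempty, so by maximality each of them meets $h(U)$. \qed
\end{proof}

\end{document}
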